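\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks]{hyperref}

\floatstyle{ruled}
\newfloat{algo}{H}{lop}
\floatname{algo}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\bf E\/}\nolimits}
\newcommand{\R}{\mathbb R}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\avg}{avg}

\title{Provable Learning of Gaussian Restricted Boltzmann Machines\\ at Every Temperature}
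\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that learns every Gaussian--Bernoulli restricted Boltzmann machine (RBM) with linearly independent weight vectors. From samples of the visible layer it recovers the unknown noise covariance, the optimal denoiser, the score function and the Gibbs sampler. It also recovers the weights and bias of every hidden unit that flips with non-negligible probability. The running time is polynomial in the dimension, the inverse accuracy, the norms of the parameters, and the inverse smallest singular values of the weight and covariance matrices. In particular it is polynomial in the inverse temperature. Nothing is assumed about the hidden layer, which can be an arbitrary Ising model. The main idea is a semidefinite program that decodes samples to their noiseless codewords before any weight is known, and even when the weights cannot be identified. Without linear independence, we show that the problem is as hard as worst-case lattice problems.
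\end{abstract}

\section{Introduction}

This paper gives a worst-case polynomial-time algorithm for learning a standard generative model. A \emph{Gaussian RBM} is a distribution over a visible vector $y\in\R^n$ and a hidden vector $x\in\{-1,1\}^m$ of the form
\begin{equation}\label{eq:model}
p(y,x)\ \propto\ \exp\Big(-\tfrac12 y^T\Sigma^{-1}y+y^T\Sigma^{-1}(b+Ax)+\theta\cdot x\Big).
\end{equation}
We see independent samples of $y$, and all of $m,A,\Sigma,b,\theta$ are unknown. The column $a_j$ of $A$ is the weight vector of hidden unit $j$, and $\theta_j$ is its bias. Call the machine \emph{$K$-conditioned} if $m\le n$, the singular values of $A$ and of $\Sigma\succ0$ lie in $[1/K,K]$, and $\norm b,\norm\theta\le K$. We want to learn any such machine to accuracy $\epsilon$ in time $\poly(n,K,1/\epsilon)$. The problem can be approached from three directions, and we review what is known from each.

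The first is \emph{deep learning}, where \eqref{eq:model} is the classical input layer for real-valued data \cite{FH,HS}. Arora, Ge, Moitra and Sachdeva \cite{AGMS} solved the simpler problem in which $y$ is $Ax$ plus unknown Gaussian noise, $x$ is uniform, and $A$ is square and well-conditioned. They posed the provable learning of RBMs as an open problem. Most later progress concerns binary visible units. Bresler, Koehler and Moitra \cite{BKM} learn sparse ferromagnetic RBMs, and show that arbitrary signs make the problem as hard as sparse parity with noise. See \cite{Goel,GKK,BB} for extensions. The bounds in this line of work grow at least exponentially with the $\ell_1$ norm of the weights at a unit. For Gaussian visible units, the closest result we know is that of Jaffe, Weiss, Carmi, Kluger and Nadler \cite{JWCKN}. They estimate a full-rank $A$ consistently, under spherical noise and two non-degeneracy conditions on $x$, in time that is in general exponential in $m$.

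The second direction is \emph{source separation}. Summing and integrating in \eqref{eq:model} shows that
\[
y=z+\eta,\qquad z=b+Ax,\qquad \Pr[x]\propto\exp\big(\tfrac12z^T\Sigma^{-1}z+\theta\cdot x\big),
\]
where $\eta\sim\cN(0,\Sigma)$ is independent of $x$. This is a mixture of $2^m$ Gaussians, too many for algorithms that list the components \cite{MV,GHK}. Algorithms for noisy independent component analysis \cite{AGMS,GVX} do not apply either, because the sources are dependent. In fact the choice $\Sigma=I$, $b=0$, $A^TA=J+cI$ makes $x$ an Ising model with any desired couplings $J$. With polynomially large couplings, that is, at low temperature, $x$ can be essentially uniform on the accepting computations of a circuit. For dependent binary sources without noise, there is an exponential-time algorithm \cite{SHL}. There are also efficient algorithms when the equations $x_j^2=1$ are the only quadratic relations among the sources \cite{vdV,KT}. An RBM at low temperature can satisfy on the order of $m^2$ further relations, up to exponentially small error.

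The third direction is \emph{autoencoding}. Given $y$, the hidden units are independent, with
\[
\E[x_j\mid y]=\tanh t_j(y),\qquad t_j(y)=a_j^T\Sigma^{-1}y+\theta_j .
\]
So the optimal denoiser is the one-hidden-layer autoencoder $R(y)=\E[z\mid y]=b+\sum_ja_j\tanh t_j(y)$, and the score is $\nabla\log p(y)=\Sigma^{-1}(R(y)-y)$; see Vincent \cite{Vin}. The \emph{Gibbs sampler} is the randomized version of this autoencoder: it draws $x$ given $y$, and then a new $y$ given $x$.

What can be learned with no assumption on temperature? Not every weight. If $m=2$, $\Sigma=I$, $b=0$, $\theta=0$ and $a_1\cdot a_2=n$, then $x_1=x_2$ except with probability about $e^{-2n}$, and the samples reveal only $a_1+a_2$. Nor should one expect to generate samples from scratch, which is cryptographically hard already for Ising models \cite{RV}. We therefore ask for the autoencoder, and for the parameters of the units that are not frozen. Define the \emph{activity} of unit $j$ as
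\[
\alpha_j=\E\Var(x_j\mid y)=\E\sech^2t_j(y).
\]
It is twice the probability that the unit flips in one Gibbs step at equilibrium.

\subsection{Our results and techniques}

\begin{theorem}[Main, informally]\label{thm:informal}
Given samples from any $K$-conditioned Gaussian RBM, one can find, to accuracy $\epsilon$ and in time $\poly(n,K,1/\epsilon)$, its covariance $\Sigma$, its denoiser, its score, its Gibbs sampler, and the weights and bias of every unit with activity at least $\epsilon$.
\end{theorem}

Theorem~\ref{thm:main} is the formal statement. To our knowledge it is the first polynomial-time guarantee for this class of models. If the Gibbs sampler has an inverse-polynomial spectral gap, we obtain an RBM that is close to the true one in total variation (Corollary~\ref{cor:tv}). The same holds for random weights at any fixed temperature, where we recover every parameter (Claim~\ref{claim:random}). The rank assumption, which is also made in \cite{AGMS}, cannot be dropped unless lattice problems are easy (Theorem~\ref{thm:hard}). The degree of our polynomial is large and we have not tried to reduce it.

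The signal $z$ is a vertex of the unknown parallelepiped $P=b+A[-1,1]^m$. Its moments reveal the quadratic equations that it satisfies \cite{GMSS}, and the classical method \cite{vdV} extracts the equations $x_j^2=1$ from these by linear algebra. We do not know how to do this when there are many other equations. Instead we use all the equations together to define a convex body $C$. It lies essentially inside $P$, because the equations $x_j^2=1$ are among its constraints, even though we cannot point to them. It may be much smaller than $P$, but for a typical $y$ it contains the face of $P$ on which the posterior is concentrated.

Our main new idea is to decode with this body. We assign a point of $C$ to each sample in a batch, so as to maximize the correlation with the samples while keeping the correct mean. Over $P$, this program would split into one thresholding problem per hidden unit. We show that the solution over $P$ lies in $C$, so it is also the solution over $C$. This gives the decoded vertices without any knowledge of $A$. Reweighting the data moves the thresholds of the active units, so that some samples acquire two different decodings. These span a face of $P$ inside $C$, and the edges of that face are weight vectors.

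All of this needs $\Sigma$, which cumulants no longer isolate. We find it by least squares, from the differential operators that annihilate the data.

Several ingredients have precedents. The body $C$ combines sublevel sets of the inverse Christoffel function \cite{LP} with the theta-body relaxation \cite{GPT}. For a single known unit, our decoding program is the dual linear program for a quantile \cite{GJ}. Lemma~\ref{lem:move} adapts Chow's argument on threshold functions \cite{Chow}. The algebra of annihilating operators is studied in one dimension in \cite{AGG}.

\section{Denoising and a convex relaxation}\label{sec:denoise}

Assume $n,K\ge2$ and $\epsilon<1$. We write $f\lesssim g$ if $f\le(nK)^cg$ for an absolute constant $c$. When we choose a parameter $f$, the notation $f\ll g$ means $f=g/(nK)^c$, and $f\gg g$ means $f=(nK)^cg$. Here $c$ is a constant that is large enough given all earlier choices. Polynomials and differential operators carry the Euclidean norm of their coefficients.

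Let $V=b+A\{-1,1\}^m$ be the vertex set of $P$. Extend $a_1,\dots,a_m$ by an orthonormal basis $a_{m+1},\dots,a_n$ of their orthogonal complement, and let $w_1,\dots,w_n$ be the dual basis. All these vectors have norm at most $K$. The coordinates $\xi_j(u)=w_j\cdot(u-b)$ appear only in the analysis. On $V$ they equal $\pm1$ for $j\le m$ and $0$ for $j>m$. The following is immediate from the model and Gaussian integration by parts.

\begin{fact}\label{fact}
(i) $\norm z\lesssim1$, and $\E\norm y^k\lesssim1$ for each fixed $k$.
(ii) Every vertex has probability at least $e^{-\poly(n,K)}$.
(iii) Given $x$, the field $t_j$ is Gaussian, with mean of size $\lesssim1$ and variance in $[K^{-3},K^3]$. So $t_j$ has a positive density bounded by $K^2$.
(iv) $\E[\eta\,g(y)\mid x]=\E[\Sigma\nabla g(y)\mid x]$ for smooth $g$ whose gradient grows at most polynomially.
\end{fact}

Let $\cW$ be the span of the operators $y^\beta\partial^{\beta'}$ with $|\beta|+|\beta'|\le2$. For $\cL\in\cW$, let $\Phi(\cL)$ be the linear functional $g\mapsto\E[(\cL g)(y)]$ on polynomials of degree at most $6$. The entries of the linear map $\Phi$ are multiples of moments of $y$ of degree at most $8$, so we can estimate them.

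For $s\in\R^n$ put $\ell_{i,s}=y_i-s\cdot\nabla$. The commutator $[\cL,\ell_{i,s}]=\cL\ell_{i,s}-\ell_{i,s}\cL$ again lies in $\cW$. The next lemma says, in a robust form, that taking this commutator preserves the kernel of $\Phi$ exactly when $s$ is the $i$-th column $\Sigma_i$ of $\Sigma$.

\begin{lemma}\label{lem:comm}
(i) If $\norm\cL\le1$ and $\norm{\Phi(\cL)}\le\sigma\le1$, then $\norm{\Phi([\cL,\ell_{i,\Sigma_i}])}\lesssim\sqrt\sigma$.

(ii) There are $\cL_1,\dots,\cL_n\in\ker\Phi$ of norm $\lesssim1$ such that $\norm{s-\Sigma_i}\lesssim\max_j\norm{\Phi([\cL_j,\ell_{i,s}])}$ for all $i$ and $s$.
\end{lemma}

\begin{proof}
Let $(Hg)(u)=\E g(u+\eta)$. On polynomials $H=\exp(\frac12\sum_{i,k}\Sigma_{ik}\partial_i\partial_k)$, so $H$ and $H^{-1}$ preserve degree and have norm $\lesssim1$ in any fixed degree. Write $\wt\cL=H\cL H^{-1}$. By Fact~\ref{fact}(iv), this conjugation fixes $\partial_i$ and sends $y_i$ to $z_i+\Sigma_i\cdot\nabla$, where we now call the variable $z$. It is therefore a bijection of $\cW$, and both it and its inverse have norm $\lesssim1$. Since $\E[(\cL g)(y)]=\E[(\wt\cL Hg)(z)]$, the norm of $\Phi(\cL)$ is within a factor $(nK)^{O(1)}$ of
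\[
\max\big\{|\E(\wt\cL h)(z)|:\ \deg h\le6,\ \norm h\le1\big\}.
\]

(i) Write $\wt\cL=q_0+q_1\cdot\nabla+\langle Q,\nabla^2\rangle$, with $q_0$ quadratic, $q_1$ an affine vector field, and $Q$ a constant symmetric matrix. The cubic map
\[
F=\tfrac12\sum_{j\le m}(\xi_j^3-\xi_j)a_j+\sum_{j>m}\xi_ja_j
\]
vanishes on $V$, and its Jacobian there is $\sum_ja_jw_j^T=I$. On $V$ the polynomial $h=F^TQF$ has value $0$, gradient $0$ and Hessian $2Q$. Testing with it gives $2\norm Q_F^2\lesssim\sigma\norm Q_F$, so $\norm Q_F\lesssim\sigma$. On $V$ the polynomial $h=q_1\cdot F$ has value $0$, gradient $q_1$ and a Hessian of norm $\lesssim1$. Testing with it gives $\E\norm{q_1(z)}^2\lesssim\sigma+\norm Q_F\lesssim\sigma$. The conjugate of $[\cL,\ell_{i,\Sigma_i}]$ is $[\wt\cL,z_i]=(q_1)_i+2(Q\nabla)_i$, and (i) follows.

(ii) Let $\wt\cL_j$ be multiplication by $f_j$, where $f_j=\xi_j^2-1$ for $j\le m$ and $f_j=\xi_j$ for $j>m$. These vanish on $V$, so $\Phi(\cL_j)=0$. Put $d=\Sigma_i-s$. The conjugate of $[\cL_j,\ell_{i,s}]$ is multiplication by $-d\cdot\nabla f_j$. Testing with $h=\xi_j$ for $j\le m$ gives $-2d\cdot w_j$, and testing with $h=1$ for $j>m$ gives $-d\cdot w_j$. Finally $d=\sum_j(d\cdot w_j)a_j$.
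\end{proof}

\begin{lemma}[Denoising]\label{lem:denoise}
With probability $0.99$ and in time $\poly(n,K,1/\tau)$, we can estimate $\Sigma$ and all moments of $z$ of degree at most $4$ to within $\tau$.
\end{lemma}

\begin{proof}
Take enough samples that $\norm{\wh\Phi-\Phi}\le\sigma^2$, where $\sigma\le1/2$. Let $\Pi$ project onto the eigenspaces of $\wh\Phi^T\wh\Phi$ with eigenvalue at most $\sigma^2$. Let $G_i(s)$ be the Frobenius norm of the map $\cL\mapsto\wh\Phi([\Pi\cL,\ell_{i,s}])$, and let $\wh s$ minimize $G_i$ over $\norm s\le K$. This is a least squares problem.

For $\norm\cL\le1$ we have $\norm{\Phi(\Pi\cL)}\le2\sigma$, so Lemma~\ref{lem:comm}(i) gives $G_i(\wh s)\le G_i(\Sigma_i)\lesssim\sqrt\sigma$. Also $\norm{\cL_j-\Pi\cL_j}\le\norm{\wh\Phi(\cL_j)}/\sigma\lesssim\sigma$. Hence $\norm{\Phi([\cL_j,\ell_{i,\wh s}])}\lesssim\sqrt\sigma$ for every $j$, and Lemma~\ref{lem:comm}(ii) gives $\norm{\wh s-\Sigma_i}\lesssim\sqrt\sigma$. Do this for each $i$ and symmetrize to obtain $\wh\Sigma$.

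For the moments, use $\E q(z)=\E(H^{-1}q)(y)$. The coefficients of $H^{-1}q$ are polynomials in $\Sigma$, so substituting $\wh\Sigma$ and the empirical moments of $y$ costs $\lesssim\sqrt\sigma$. Take $\sigma\ll\tau^2$.
\end{proof}

\subsection{A convex body from the moments}

Let $\bar u=(1,u)$, and identify a quadratic polynomial $q$ with the symmetric matrix $Q$ for which $q(u)=\langle Q,\bar u\bar u^T\rangle$. By Lemma~\ref{lem:denoise}, after adding a small multiple of $\norm Q_F^2$ to our estimate, we can compute a positive definite quadratic form $\wh M$ with
\[
\E q(z)^2\le\wh M(Q)\le\E q(z)^2+\tau\norm Q_F^2 .
\]

\begin{definition}
For a parameter $B\ge1$, let $C$ be the set of $u\in\R^n$ for which there is a matrix $X\succeq0$ with first column $\bar u$ such that $\langle Q,X\rangle^2\le B\,\wh M(Q)$ for all $Q$. A vertex $v\in V$ is \emph{$B$-plausible} if $q(v)^2\le B\,\E q(z)^2$ for every quadratic polynomial $q$.
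\end{definition}

The condition on $X$ says that it lies in an explicit ellipsoid, so optimizing over $C$ is a semidefinite program.

\begin{lemma}\label{lem:body}
The body $C$ contains every $B$-plausible vertex. If $\nu\le1$ and $\tau\ll\nu^4/B$, every point of $C$ is within $\nu$ of $P$.
\end{lemma}

\begin{proof}
For a plausible $v$ take $X=\bar v\bar v^T$. Now let $X$ witness $u\in C$. By Schur complements $X\succeq\bar u\bar u^T$. Apply the constraint to $\xi_j^2-1$ for $j\le m$ and to $\xi_j^2$ for $j>m$, all of which vanish on $V$. We get $\xi_j(u)^2-1\lesssim\sqrt{B\tau}$ in the first case and $\xi_j(u)^2\lesssim\sqrt{B\tau}$ in the second. So $u$ is at distance $\lesssim(B\tau)^{1/4}$ from $P$.
\end{proof}

Next we show that there are many plausible vertices. Define
\[
V_L(y)=\{b+As:\ s\in\{-1,1\}^m,\ s_jt_j(y)\ge-L\text{ for all }j\}.
\]
This is the vertex set of a face of $P$. Units with $|t_j(y)|\le L$ are free, and the others follow the sign of their field. A vertex of this face may have exponentially small posterior probability, but quadratic polynomials cannot detect that.

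\begin{lemma}\label{lem:face}
Let $L\ge0$. With probability at least $1-(n+1)^4e^{4L}/B$ over $y$, every vertex in $V_L(y)$ is $B$-plausible.
\end{lemma}

\begin{proof}
Given $y$, the variables $\chi_j=(x_j-\tanh t_j)\cosh t_j$ are independent, with mean $0$ and variance $1$. At $x_j=s_j$ we have $\chi_j^2=e^{-2s_jt_j}$, which is at most $e^{2L}$ on $V_L(y)$. The function $q(b+Ax)$ is a combination of the orthonormal products $\prod_{j\in S}\chi_j$ with $|S|\le2$. By Cauchy--Schwarz,
\[
q(v)^2\le(n+1)^2e^{4L}\,\E[q(z)^2\mid y]\qquad\text{for all }v\in V_L(y).
\]
Let $\Lambda$ be the sum of the squares of an $L^2(z)$-orthonormal basis for the quadratic functions on $V$. Then $q^2\le\Lambda\cdot\E q(z)^2$ on $V$ for every $q$, and $\E\Lambda(z)\le(n+1)^2$. Apply Markov's inequality to $\E[\Lambda(z)\mid y]$.
\end{proof}

\section{Our algorithm (and its parameters)}\label{sec:alg}

The algorithm combines the body $C$ with three procedures, which Sections~\ref{sec:decode} and~\ref{sec:units} describe and analyze.

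\medskip\noindent{\bf Parameters:} We choose, in this order,
\begin{gather*}
\alpha\ll\epsilon^2,\quad \kappa\ll\alpha^2,\quad N_0\gg\frac1{\kappa\alpha^2},\quad \gamma\ll\frac1{N_0},\quad T\gg\frac1{\gamma^3},\quad \delta\ll\frac{\gamma^2}{T^2},\\
\nu\ll\delta^4,\quad N\gg\frac1{\nu^2\delta},\quad e^{2L}\gg\frac N\delta,\quad B\gg\frac{e^{4L}N}\delta,\quad \tau\ll\frac{\nu^4}B .
\end{gather*}
Each displayed quantity is polynomial or inverse polynomial in $nK/\epsilon$. We use the weight functions $\omega_0(y)=1$ and $\omega_i(y)=1+\frac12\sin(\kappa y_i)$ for $1\le i\le n$. By Fact~\ref{fact}(iv), the vectors $\mu_i=\E[\omega_i(y)z]$ equal $\E[\omega_i(y)y-\Sigma\nabla\omega_i(y)]$, so they can be estimated from samples and $\wh\Sigma$.

\medskip\noindent{\bf Step 1:} \emph{Estimate $\Sigma$ to within $\tau$ and each $\mu_i$ to within $\nu/2$. Build the body $C$.}

\smallskip\noindent{\bf Step 2:} \emph{Draw $N_0$ samples. For each sample $y$ and each $0\le i\le n$, compute $u^i=\textsc{Decode}(y,i)$.}

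\smallskip\noindent{\bf Step 3:} \emph{For each of these samples and each $i\ge1$, run $\textsc{Edges}(u^0,u^i)$. Collect the vectors returned, and discard any that is within $1/(2K)$ of an earlier one up to sign. Store each remaining vector with the sample that produced it.}

\smallskip\noindent{\bf Step 4:} \emph{Run \textsc{Recover} to obtain the biases and the autoencoder.}

\medskip\noindent{\bf Explanation:} Step 2 maps each sample to $n+1$ vertices of its face $V_L(y)$. For every active unit, two of these vertices disagree on that unit for a noticeable fraction of samples. Step 3 turns such disagreements into weight vectors. The frozen units need never be separated from one another, because $\textsc{Decode}(y,0)$ already supplies their total contribution to $z$. Step 4 adds the fluctuations of the active units.

We describe convex programs as if they were solved exactly. Their feasible regions are polynomially bounded, and the ellipsoid method solves them with any inverse-polynomial slack in constraints and objective. Such slack is absorbed by the errors $\nu$ and $\delta$ in the proofs.

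\begin{theorem}\label{thm:main}
Given $K$, $\epsilon$ and samples of $y$ from a $K$-conditioned Gaussian RBM, the algorithm uses $\poly(n,K,1/\epsilon)$ time and samples. With probability at least $0.9$ it outputs:
\begin{enumerate}\itemsep0pt
\item a matrix $\wh\Sigma$ with $\norm{\wh\Sigma-\Sigma}_F\le\epsilon$;
\item a list of pairs, each within $\epsilon$ of $\pm(a_j,\theta_j)$ for a different unit $j$, that covers every unit with $\alpha_j\ge\epsilon$;
\item a polynomial-time computable function $\wh R$ with
\[
\E\norm{\wh R(y)-R(y)}^2\le\epsilon\qquad\text{and}\qquad \E\norm{\wh\Sigma^{-1}(\wh R(y)-y)-\nabla\log p(y)}^2\le\epsilon;
\]
\item a polynomial-time randomized map whose output on $y$ is within total variation distance $\epsilon$ of a Gibbs step from $y$, on average over $y\sim p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1 succeeds with probability $0.98$ by Lemma~\ref{lem:denoise} and Chebyshev's inequality, and this gives item 1. We condition on its success in Sections~\ref{sec:decode} and~\ref{sec:units}. By Lemma~\ref{lem:all}, with probability $0.98$ Steps 2 and 3 return only approximations to true weight vectors, and miss no unit of activity at least $\alpha$. Theorem~\ref{thm:recover} then gives items 2--4 with probability $0.97$. The algorithm solves polynomially many convex programs of polynomial size.
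\end{proof}

The signs and the order in item 2 are symmetries of the model. Since $p$ is stationary, item 4 simulates $k$ Gibbs steps from a fresh data point with error at most $k\epsilon$.

\begin{corollary}\label{cor:tv}
Suppose also that $\Var(x_j)\le K\alpha_j$ for all $j$. Then in time $\poly(n,K,1/\epsilon)$, with probability $0.8$, we can output a Gaussian RBM whose visible distribution is within $\epsilon$ of $p$ in total variation. The hypothesis holds whenever the Gibbs chain $x\to y\to x'$ has spectral gap at least $1/K$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\epsilon'\ll\epsilon^2$. An unlisted unit has variance at most $K\epsilon'$, so it equals a constant except with probability at most $K\epsilon'$. Condition on all these constant values. This changes $p$ by at most $nK\epsilon'$, and gives an RBM on the listed units with a new offset $b'$. With $\wh t_j(y)=\wh a_j^T\wh\Sigma^{-1}y+\wh\theta_j$, the empirical mean of $y-\sum_{j\text{ listed}}\wh a_j\tanh\wh t_j(y)$ estimates $b'$ with error $\lesssim\epsilon'$.

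The exponents in \eqref{eq:model} for the conditioned and the estimated machine then differ by $\lesssim\epsilon'(1+\norm y^2)$. Their symmetrized KL divergence is the gap between the two expectations of this difference, so it is $\lesssim\epsilon'$. Apply Pinsker's inequality. For the last sentence, the Dirichlet form of the function $x_j$ under the Gibbs chain is exactly $\alpha_j$.
\end{proof}

Fast mixing is not needed for random weights. The following leave-one-out argument is in the spirit of \cite{CK}.

\begin{claim}\label{claim:random}
Fix any $\beta>0$. Let $m\le n$, $\Sigma=I$, $b=0$, $\theta=0$, and let $A$ have independent $\cN(0,\beta^2/n)$ entries. With probability $1-o(1)$ the machine is $\poly(n)$-conditioned and every $\alpha_j\ge n^{-4}e^{-9\beta^2-9\beta^4}$.
\end{claim}

\begin{proof}
By standard bounds, the singular values of $A$ lie in $[\beta n^{-2},3\beta]$ with probability $1-o(1)$. Let $\E'$ refer to the machine with unit $j$ deleted, which is independent of $a_j$. By Jensen's inequality,
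\[
\alpha_j=\frac{\E'\sech(a_j\cdot y)}{\E'\cosh(a_j\cdot y)}\ \ge\ \big(\E'\cosh(a_j\cdot y)\big)^{-2}=e^{-\norm{a_j}^2}\big(\E'\cosh(a_j\cdot z)\big)^{-2}.
\]
If the other columns form a matrix of norm at most $3\beta$, then $\norm z^2\le9\beta^2n$ under $\E'$. In that case the mean of $\E'\cosh(a_j\cdot z)$ over $a_j$ is at most $e^{9\beta^4/2}$. Use Markov's inequality at level $n^{-2}$ and a union bound.
\end{proof}

\section{Decoding without knowing the weights}\label{sec:decode}

We first define ideal decoders in terms of the unknown parameters, and then show that a convex program evaluates them. The obvious decoder $\sign t_j(y)$ depends on $\theta_j$, to which we have no access. We shift its threshold so that it is unbiased, since that is a constraint we can impose from data.

\subsection{Threshold decoders}

For $0\le i\le n$ and $j\le m$, let $c^i_j$ be the number for which $s^i_j(y)=\sign(t_j(y)-c^i_j)$ satisfies
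\begin{equation}\label{eq:unbiased}
\E[\omega_i(y)s^i_j(y)]=\E[\omega_i(y)x_j].
\end{equation}
It exists and is unique because $t_j$ has a positive density. Put $v^i(y)=b+As^i(y)$, so that $\E[\omega_iv^i]=\mu_i$.

\begin{lemma}\label{lem:threshold}
(i) $|c^i_j|\lesssim1$.\quad (ii) $\Pr[s^i_jt_j<-L]\le3e^{-2L}$.\quad (iii) $\E|s^0_j-x_j|\le2\alpha_j$.
\end{lemma}

\begin{proof}
Write $c=c^i_j$, and let $\Pr'$ be the law of $(y,x)$ reweighted by $\omega_i/\E\omega_i\in[\frac13,3]$. The law of $x$ given $y$ is unchanged, and \eqref{eq:unbiased} says that $\Pr'[t_j>c]=\Pr'[x_j=1]$. By Fact~\ref{fact}(ii), both tails of $t_j$ at $c$ have probability at least $e^{-\poly(n,K)}$. So Fact~\ref{fact}(iii) gives (i).

For (ii), assume $c\ge0$ by symmetry. The event is then $L<t_j<c$. If $c>L$,
\[
{\Pr}'[L<t_j<c]={\Pr}'[t_j>L]-{\Pr}'[x_j=1]\le{\Pr}'[t_j>L,\ x_j=-1]\le e^{-2L}.
\]

For (iii), note that $\E|x_j-\sign t_j|=\E[1-|\tanh t_j|]\le\alpha_j$. The function $s_j^0-\sign t_j$ never changes sign, so $\E|s^0_j-\sign t_j|=|\E[x_j-\sign t_j]|\le\alpha_j$ as well.
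\end{proof}

Thus a frozen unit is decoded correctly. For an active unit, the decoders must sometimes disagree.

\begin{lemma}\label{lem:move}
If $\alpha_j\ge\alpha$, then $\Pr[s^0_j\ne s^i_j]\gtrsim\kappa\alpha^2$ for some $i\ge1$.
\end{lemma}

\begin{proof}
Let $c=c_j^0$ and $r=s^0_j-\tanh t_j$. Pointwise,
\[
(t_j-c)\,r=|t_j-c|\,(1-s_j^0\tanh t_j)\ge\tfrac12|t_j-c|\sech^2t_j .
\]
By the density bound, $\Pr[|t_j-c|\le\alpha/(4K^2)]\le\alpha/2$. Hence $\E[(t_j-c)r]\ge\alpha^2/(16K^2)$. Since $\E r=0$, the left side equals $a_j^T\Sigma^{-1}\E[yr]$, so $|\E[y_ir]|\gtrsim\alpha^2$ for some $i$. By \eqref{eq:unbiased},
\[
3\Pr[s^0_j\ne s^i_j]\ \ge\ |\E[\omega_i(s^0_j-s^i_j)]|=|\E[\omega_ir]|=\tfrac12|\E[\sin(\kappa y_i)r]|\ \ge\ \tfrac\kappa2|\E[y_ir]|-\kappa^2\E y_i^2 .
\]
The last term is negligible because $\kappa\ll\alpha^2$.
\end{proof}

\subsection{Evaluating the decoders by a convex program}

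Call $y$ \emph{good} if $V_{L+1}(y)\subseteq C$ and $v^i(y)\in V_L(y)$ for all $0\le i\le n$. By Lemmas~\ref{lem:body}, \ref{lem:face} and~\ref{lem:threshold}(ii), and the choice of $L$ and $B$,
\begin{equation}\label{eq:good}
\Pr[y\text{ is not good}]\le\delta/(10N).
\end{equation}

\begin{algo}
\caption{\textsc{Decode}. \textbf{Input:} $y$, $i$. \textbf{Output:} an estimate of $v^i(y)$.}
\begin{enumerate}\itemsep0pt
\item Draw $N-1$ fresh samples. Insert $y$ at a uniformly random position $k^*$ to form a list $y^1,\dots,y^N$.
\item Over $u_1,\dots,u_N\in C$, maximize $\avg_k\ \omega_i(y^k)\,u_k^T\wh\Sigma^{-1}y^k$ subject to $\norm{\avg_k\omega_i(y^k)u_k-\wh\mu_i}\le\nu$.
\item Return $u_{k^*}$, or $0$ if the program is infeasible.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:decode}
For $y\sim p$, we have $\norm{\textsc{Decode}(y,i)-v^i(y)}\le\delta$ with probability at least $1-\delta$.
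\end{theorem}

\begin{proof}
Drop the index $i$ and put $v_k=v(y^k)$. The list is i.i.d.\ and $k^*$ is independent of it. By \eqref{eq:good} and the inequalities of Chebyshev and Markov, each of the following fails with probability at most $\delta/10$:
\[
v_k\in C\text{ for all }k,\qquad\norm{\avg_k\omega(y^k)v_k-\mu}\le\nu/2,\qquad\avg_k\norm{y^k}\lesssim1/\delta .
\]
Assume that all three hold. Then $(v_k)$ is feasible, so the optimum $(u_k)$ satisfies
\[
\avg_k\omega(y^k)(v_k-u_k)^T\wh\Sigma^{-1}y^k\le0\qquad\text{and}\qquad\norm{\avg_k\omega(y^k)(v_k-u_k)}\le2\nu .
\]
We combine these using the multiplier $\lambda=\sum_{j\le m}(\theta_j-c_j)w_j$. It has norm $\lesssim1$ by Lemma~\ref{lem:threshold}(i), and
\[
a_j\cdot(\Sigma^{-1}y^k+\lambda)=t_j(y^k)-c_j\qquad(j\le m).
\]
By Lemma~\ref{lem:body}, $u_k$ is within $\nu$ of a point $u'_k=b+A\zeta_k$ with $\zeta_k\in[-1,1]^m$. Replacing $u_k$ by $u'_k$ and $\wh\Sigma$ by $\Sigma$, we obtain
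\[
\avg_k\omega(y^k)(v_k-u'_k)\cdot(\Sigma^{-1}y^k+\lambda)\lesssim\nu/\delta .
\]
Since $s_j(y^k)$ is the sign of $t_j(y^k)-c_j$, the left side equals
\[
\avg_k\omega(y^k)\sum_{j\le m}|t_j(y^k)-c_j|\cdot|s_j(y^k)-\zeta_{k,j}| .
\]
All terms are nonnegative. So, except with probability $\delta/10$, the term with $k=k^*$ is $\lesssim\nu/\delta^2$. By the density bound, $\min_j|t_j(y)-c_j|\gtrsim\delta$ except with probability $\delta/10$. Then $\norm{u_{k^*}-v(y)}\lesssim\nu/\delta^3$, which is at most $\delta$ because $\nu\ll\delta^4$.
\end{proof}

\section{Finding all active units}\label{sec:units}

Two decodings of one sample may differ in many units, so their difference need not be a single weight vector. We separate the units by exploring the face between the two decodings. The midpoint of the two is the center of that face, and the face consists of the points of $C$ whose reflection through the midpoint is also in $C$.

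\begin{algo}
\caption{\textsc{Edges}. \textbf{Input:} $u,u'$. \textbf{Output:} a list of vectors.}
\begin{enumerate}\itemsep0pt
\item Let $D$ be the convex set of $d$ such that both points $\frac12(u+u')\pm d$ are within $\delta$ of $C$. Stop if it is empty.
\item Draw $g,g'\sim\cN(0,I)$. For $0\le k\le T$, let $d_k$ maximize $g_k\cdot d$ over $D$, where $g_k=g\cos\frac{k\pi}T+g'\sin\frac{k\pi}T$.
\item Return those vectors $\frac12(d_k-d_{k-1})$ whose norm is at least $1/(2K)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:edges}
Let $y$ be good, let $u,u'$ be within $\delta$ of $v^0(y),v^i(y)$, and let $S=\{j:s^0_j(y)\ne s^i_j(y)\}$. With probability at least $1-\gamma$, $\textsc{Edges}(u,u')$ returns one vector within $\gamma$ of $\pm a_j$ for each $j\in S$, and nothing else.
\end{lemma}

\begin{proof}
Let $P_S=\sum_{j\in S}[-1,1]a_j$, and let $o$ be the midpoint of $v^0(y)$ and $v^i(y)$. The set $V_L(y)$ is defined by one condition per unit and contains both these vertices. So it contains all vertices of $o+P_S$. Hence $o+P_S\subseteq C$, and $P_S\subseteq D$.

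Conversely, let $d\in D$. Both points $o\pm d$ are within $2\delta+\nu\le3\delta$ of $P$. For $j\in S$ this gives $|w_j\cdot d|\le1+3K\delta$. For the other $j\le m$ we have $\xi_j(o)=\pm1$, which forces $|w_j\cdot d|\le3K\delta$. The same bound holds for $j>m$. So every point of $D$ is at distance $\lesssim\delta$ from $P_S$.

With probability $1-\gamma/4$ we have $\norm g+\norm{g'}\le8\sqrt n/\gamma$. For each $j\in S$, the function $\phi\mapsto a_j\cdot(g\cos\phi+g'\sin\phi)$ changes sign exactly once in $(0,\pi)$. If two units $j,j'$ both change sign between $g_{k-1}$ and $g_k$, then $|a_j\cdot g_k|$ and $|a_{j'}\cdot g_k|$ are both $\lesssim1/(\gamma T)$. These two variables have a joint density bounded by $K^2$. So the probability of any such coincidence is $\lesssim1/(\gamma^2T)$. The probability that some $|a_j\cdot g_k|$ is below $T^{-2}$ is $\lesssim1/T$. Both are at most $\gamma/4$ by the choice of $T$.

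Outside these events, let $d_k^*=\sum_{j\in S}\sign(a_j\cdot g_k)a_j\in D$, and let $\sum_{j\in S}\zeta_ja_j$ be the point of $P_S$ nearest to $d_k$. Since $g_k\cdot d_k\ge g_k\cdot d^*_k$,
\[
\sum_{j\in S}|a_j\cdot g_k|\cdot|\sign(a_j\cdot g_k)-\zeta_j|\lesssim\delta/\gamma .
\]
So $\norm{d_k-d_k^*}\lesssim\delta T^2/\gamma$, which is at most $\gamma$ by the choice of $\delta$. Each $\frac12(d^*_k-d^*_{k-1})$ is $0$ or some $\pm a_j$, and each $j\in S$ occurs once. Since $\norm{a_j}\ge1/K$, the last step keeps exactly the nonzero ones.
\end{proof}

Call a sample $y$ \emph{clean} if it is good, $\norm y\le\gamma^{-1/2}$, and all calls of \textsc{Decode} and \textsc{Edges} made for it succeed in the sense above. A sample fails to be clean with probability $\lesssim\gamma$.

\begin{lemma}\label{lem:all}
With probability $0.98$, the vectors kept in Step 3 can be indexed as $\wh a_j$, $j\in J$, where $J\subseteq[m]$ contains every unit with $\alpha_j\ge\alpha$, and $\wh a_j$ is within $\gamma$ of $\pm a_j$. The sample $y^{(j)}$ stored with $\wh a_j$ is clean and has $|t_j(y^{(j)})|\le L$.
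\end{lemma}

\begin{proof}
Since $\gamma\ll1/N_0$, all $N_0$ samples are clean with probability $0.99$. By Lemma~\ref{lem:move} and the choice of $N_0$, with probability $0.99$ every unit with $\alpha_j\ge\alpha$ has $s_j^0(y)\ne s_j^i(y)$ for some sample $y$ and some $i$. Now apply Lemma~\ref{lem:edges}. Duplicates are recognized correctly because $\norm{a_j\pm a_{j'}}\ge1/K$ for $j\ne j'$. Finally, unit $j$ takes both values on $V_L(y^{(j)})$, which means that $|t_j(y^{(j)})|\le L$.
\end{proof}

Negating $(a_j,\theta_j,x_j)$ changes neither the law of $(y,z)$ nor the vertices $v^i(y)$, so we may assume $\norm{\wh a_j-a_j}\le\gamma$. Put $\wt t_j(y)=\wh a_j^T\wh\Sigma^{-1}y$. Since $\gamma\ll\alpha^4$,
\begin{equation}\label{eq:field}
|\wt t_j(y)+\theta_j-t_j(y)|\le\alpha\qquad\text{whenever }\norm y\le\gamma^{-1/2}.
\end{equation}

To find the biases we need the individual bits $s^0_j(y)$. We cannot read them off $v^0(y)$ by linear algebra, because some columns of $A$ remain unknown. We use $C$ once more. Given $y$ and $u=\textsc{Decode}(y,0)$, define
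\[
\wh s_j(y)=\begin{cases}
+1&\text{if $u-2\wh a_j$ is within $1/K$ of $C$,}\\
-1&\text{otherwise, if $u+2\wh a_j$ is within $1/K$ of $C$,}\\
\sign\big(\wt t_j(y)-\wt t_j(y^{(j)})\big)&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:bits}
Under the conclusion of Lemma~\ref{lem:all}, if $y$ is clean then $\wh s_j(y)=s_j^0(y)$ for all $j\in J$.
\end{lemma}

\begin{proof}
Let $s=s_j^0(y)$ and $v=v^0(y)$. The point $v+2sa_j$ has $\xi_j=3s$, so its distance from $P$ is at least $2/K$. Since $\delta+2\gamma+\nu<1/K$, the first two cases never give the wrong answer. If $|t_j(y)|\le L+1$, then $v-2sa_j\in V_{L+1}(y)\subseteq C$, so one of them applies. Otherwise $s\,t_j(y)>L+1$, because $v\in V_L(y)$. Then $s\,(t_j(y)-t_j(y^{(j)}))>1$, and by \eqref{eq:field} the third case is also correct.
\end{proof}

\begin{algo}
\caption{\textsc{Recover}. \textbf{Input:} $\wh\Sigma$, $C$, $(\wh a_j,y^{(j)})_{j\in J}$. \textbf{Output:} items 2--4 of Theorem~\ref{thm:main}.}
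\begin{enumerate}\itemsep0pt
\item Draw $N_0$ fresh samples. For $j\in J$, let $\wh\theta_j$ minimize $\big|\avg_y[\tanh(\wt t_j(y)+\theta')-\wh s_j(y)]\big|$ over $\theta'\in[-K,K]$, by bisection. Put $\wh t_j=\wt t_j+\wh\theta_j$.
\item List the pairs $(\wh a_j,\wh\theta_j)$ for which $\avg_y\sech^2\wh t_j(y)\ge\epsilon/2$.
\item Draw and store one set of auxiliary samples and one position for \textsc{Decode}. On a new input $y$, let
\[
\wh z=\textsc{Decode}(y,0)+\sum_{j\in J}(\wh x_j-\wh s_j(y))\,\wh a_j ,
\]
where the $\wh x_j\in\{-1,1\}$ are independent with means $\tanh\wh t_j(y)$.
\item The denoiser $\wh R(y)$ is $\wh z$ with each $\wh x_j$ replaced by its mean. The Gibbs step draws from $\cN(\wh z,\wh\Sigma)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:recover}
Under the conclusion of Lemma~\ref{lem:all}, the output of \textsc{Recover} satisfies items 2--4 of Theorem~\ref{thm:main} with probability $0.97$.
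\end{theorem}

\begin{proof}
With probability $0.99$ the fresh samples are all clean. With probability $0.99$ the empirical means of $s_j^0$, $\tanh(t_j+\Delta)$ and $\sech^2(t_j+\Delta)$ are within $O(\alpha)$ of their expectations, for all $j$ and all $|\Delta|\le2K$. This follows from Chebyshev's inequality on a grid of spacing $\alpha$, since $N_0\gg\alpha^{-4}$.

Let $\psi(\Delta)=\E[\tanh(t_j+\Delta)-\tanh t_j]$. By \eqref{eq:unbiased}, \eqref{eq:field} and Lemma~\ref{lem:bits}, the objective in line 1 equals $|\psi(\theta'-\theta_j)|$ up to $O(\alpha)$. So $\Delta_j=\wh\theta_j-\theta_j$ has $|\psi(\Delta_j)|=O(\alpha)$. The integrand of $\psi$ has constant sign, and therefore
\begin{equation}\label{eq:l1}
\E|\tanh(t_j+\Delta_j)-\tanh t_j|=O(\alpha)\qquad\text{for all }j\in J .
\end{equation}
Since $\sech^2=1-\tanh^2$, the average in line 2 is $\alpha_j\pm O(\alpha)$. So every unit with $\alpha_j\ge\epsilon$ is listed, and every listed unit has $\alpha_j\ge\epsilon/4$. From $\cosh(t+\Delta)\le e^{|\Delta|}\cosh t$ we get $\psi'(\Delta)\ge e^{-2|\Delta|}\alpha_j$. Hence a listed unit has $|\Delta_j|=O(\alpha/\epsilon)\le\epsilon/2$. This proves item 2.

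Now draw a new pair $(y,x)$, and couple each $\wh x_j$ optimally with $x_j$ given $y$. Compare $\wh z$ with
\[
z=v^0(y)+\sum_{j\le m}(x_j-s_j^0(y))\,a_j .
\]
Both vectors always have norm $\lesssim1$, so samples that are not clean contribute $\lesssim\gamma$ to $\E\norm{\wh z-z}$. On clean samples, the first terms differ by at most $\delta$. The units in $J$ contribute $\lesssim\alpha$, by Lemma~\ref{lem:bits}, \eqref{eq:field} and \eqref{eq:l1}. The units outside $J$ have $\alpha_j<\alpha$, so they contribute $\lesssim\alpha$ by Lemma~\ref{lem:threshold}(iii). Thus $\E\norm{\wh z-z}\lesssim\alpha$. By Markov's inequality, with probability $0.99$ this remains true after the choices in line 3 are fixed.

Jensen's inequality gives $\E\norm{\wh R-R}\lesssim\alpha$, and boundedness gives $\E\norm{\wh R-R}^2\lesssim\alpha$. The bound for the score follows from $\nabla\log p=\Sigma^{-1}(R-y)$. Finally, the total variation distance between $\cN(\wh z,\wh\Sigma)$ and $\cN(z,\Sigma)$ is $\lesssim\norm{\wh z-z}+\tau$, which gives item 4.
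\end{proof}

\section{Hardness without linear independence}\label{sec:hard}

We show that the ``Gaussian pancakes'' of Bruna, Regev, Song and Tang are, up to negligible error, RBMs with parallel weight vectors. Song \cite{Song} already proved that their score is hard to estimate. The construction uses copies of one unit with evenly spaced biases, as in Nair and Hinton \cite{NH}.

Let $\vartheta(u)=\sum_{k\in\mathbb Z}e^{-4\pi(k-u)^2}$. For a unit vector $w$, let $H_w$ have density proportional to $e^{-\pi\norm y^2}\vartheta(2\sqrt n\,w\cdot y)$. This is the homogeneous continuous LWE distribution with parameters $1/2$ and $2\sqrt n$.

\begin{theorem}[\cite{BRST}]\label{thm:clwe}
Suppose a polynomial-time algorithm distinguishes samples of $H_w$, for a random $w$, from samples of $\cN(0,I/2\pi)$ with constant advantage. Then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.
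\end{theorem}

\begin{theorem}\label{thm:hard}
Remove the lower bound on the singular values of $A$ from the definition of $K$-conditioned. Suppose that for every such machine a $\poly(n,K)$-time algorithm outputs, with probability $0.9$, a polynomial-time computable $f$ with $\E\norm{f(y)-\nabla\log p(y)}^2\le1$. Then the conclusion of Theorem~\ref{thm:clwe} holds.
\end{theorem}

\begin{proof}
Put $u=2\sqrt n\,w\cdot y$. By the Jacobi triple product identity,
\[
\vartheta(u)\ \propto\ e^{-4\pi u^2}\prod_{r\ge1}\big(1+e^{4\pi(2u-2r+1)}\big)\big(1+e^{4\pi(-2u-2r+1)}\big).
\]
The $r$-th factor is a constant times $\cosh(4\pi(u-r+\frac12))\cosh(4\pi(u+r-\frac12))$. Keep only the factors with $r\le n/2$ in the density of $H_w$. The result is the visible distribution $p_w$ of an RBM with $m\le n$ and
\[
\Sigma^{-1}=2\pi I+32\pi n\,ww^T,\qquad\Sigma^{-1}a_j=8\pi\sqrt n\,w,\qquad b=0,\qquad\theta_j=\pm4\pi(r-\tfrac12).
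\]
It meets the remaining conditions with $K=\poly(n)$.

The omitted product is at least $1$ everywhere. On $|u|\le n/4$, its logarithm and the derivative of its logarithm are $e^{-\Omega(n)}$. This region has probability $1-e^{-\Omega(n)}$ under $H_w$, because $\vartheta$ lies between two positive constants. So $p_w$ and $H_w$ are within $e^{-\Omega(n)}$ in total variation, and on this region
\[
\nabla\log p_w(y)+2\pi y=2\sqrt n\,\big((\log\vartheta)'(u)\pm e^{-\Omega(n)}\big)\,w .
\]
The function $\vartheta$ is fixed, periodic and not constant, and under $H_w$ the density of $u\bmod1$ is bounded below. So this vector has norm $\Omega(\sqrt n)$ with constant probability. For $\cN(0,I/2\pi)$, which is an RBM with $A=0$, the same vector is zero. After learning $f$, the event $\norm{f(y)+2\pi y}\ge n^{1/4}$ therefore has probability $\Omega(1)$ in the first case and at most $n^{-1/2}$ in the second. Fresh samples distinguish the two.
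\end{proof}

\subsubsection*{Conclusions}

For Gaussian RBMs, the conditioning assumption that suffices for noisy independent component analysis also suffices for learning, however strongly the hidden units interact. Several questions remain. When some units are frozen but not constant, our autoencoder calls a semidefinite program, and we do not know whether an RBM with the same score can be found efficiently. Theorem~\ref{thm:hard} concerns the worst case and leaves room for algorithms for generic machines with $m>n$. Our analysis also says nothing about contrastive divergence, the usual training method in practice.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{AGMS} S. Arora, R. Ge, A. Moitra and S. Sachdeva. Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. NIPS 2012. arXiv:1206.5349.
\bibitem{AGG} E. Azmoodeh, D. Gasbarra and R. E. Gaunt. Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321.
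\bibitem{BB} G. Bresler and R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. NeurIPS 2020.
\bibitem{BKM} G. Bresler, F. Koehler and A. Moitra. Learning restricted Boltzmann machines via influence maximization. STOC 2019. Also arXiv:1805.10262, with E. Mossel.
\bibitem{BRST} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC 2021.
\bibitem{CK} G. Chandrasekaran and A. Klivans. Learning the Sherrington--Kirkpatrick model even at low temperature. STOC 2025.
\bibitem{Chow} C. K. Chow. On the characterization of threshold functions. Symposium on Switching Circuit Theory and Logical Design, 1961.
\bibitem{FH} Y. Freund and D. Haussler. Unsupervised learning of distributions on binary vectors using two layer networks. Technical report, UC Santa Cruz, 1994.
\bibitem{GHK} R. Ge, Q. Huang and S. Kakade. Learning mixtures of Gaussians in high dimensions. STOC 2015.
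\bibitem{Goel} S. Goel. Learning Ising and Potts models with latent variables. AISTATS 2020.
\bibitem{GKK} S. Goel, A. Klivans and F. Koehler. From Boltzmann machines to neural networks and back again. NeurIPS 2020.
\bibitem{GMSS} A. Gonz\'alez-Sanz, G. Mordant, \'A. Samperio and B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
\bibitem{GPT} J. Gouveia, P. Parrilo and R. Thomas. Theta bodies for polynomial ideals. \emph{SIAM J. Optimization}, 2010.
\bibitem{GVX} N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. STOC 2014.
\bibitem{GJ} C. Gutenbrunner and J. Jure\v{c}kov\'a. Regression rank scores and regression quantiles. \emph{Annals of Statistics}, 1992.
\bibitem{HS} G. Hinton and R. Salakhutdinov. Reducing the dimensionality of data with neural networks. \emph{Science}, 2006.
\bibitem{JWCKN} A. Jaffe, R. Weiss, S. Carmi, Y. Kluger and B. Nadler. Learning binary latent variable models: a tensor eigenpair approach. ICML 2018. arXiv:1802.09656.
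\bibitem{KT} R. Kueng and J. Tropp. Binary component decomposition, Part I: the positive-semidefinite case. \emph{SIAM J. Mathematics of Data Science}, 2021.
\bibitem{LP} J.-B. Lasserre and E. Pauwels. The empirical Christoffel function with applications in data analysis. \emph{Advances in Computational Mathematics}, 2019.
\bibitem{MV} A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
\bibitem{NH} V. Nair and G. Hinton. Rectified linear units improve restricted Boltzmann machines. ICML 2010.
\bibitem{RV} A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.
\bibitem{SHL} M. Slawski, M. Hein and P. Lutsik. Matrix factorization with binary components. NIPS 2013.
\bibitem{Song} M. J. Song. Cryptographic hardness of score estimation. NeurIPS 2024.
\bibitem{vdV} A.-J. van der Veen. Analytical method for blind binary signal separation. \emph{IEEE Trans. Signal Processing}, 1997.
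\bibitem{Vin} P. Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 2011.
\end{thebibliography}

\end{document}
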